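# Modularity without Dissipation: What a Two-State Ratchet Can Do in Repeated Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operation confined to part of a memory dissipates the correlations it destroys between that part and the rest. One remedy is to enlarge the module until it contains those correlations. Another is to use logically reversible gates, which must touch three bits to be nonlinear. We determine how small the modules can be, assuming that they are quasistatic, follow an external schedule, and may revisit bits. Every Markov channel on $n$ bits then factors into finitely many two-bit stochastic modules, each with exactly zero modularity dissipation for every input distribution. Two spare bits suffice. This is optimal: for large $n$, some channels cannot be realized exactly by two-bit modules with one spare bit, at any dissipation. One spare bit does suffice for all deterministic maps and for extracting or generating any $n$-bit pattern. A two-state ratchet therefore performs these tasks in repeated passes, without scratch tape. The remaining cost is time. Dissipationless extraction takes $\Theta(2^n)$ modules for almost every pattern when spare bits are unlimited, and $\Omega(2^n/\sqrt n)$ for a two-state hidden Markov process with generic parameters. With $k\le 2^n$ passes, the least extraction dissipation for the worst pattern is $n-\log_2k\pm O(\log n)$ bits.

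## I. Introduction

Landauer's principle prices a computation by the entropy change of the whole memory [1]. Real machines act on a few bits at a time. Boyd, Mandal, and Crutchfield showed that this carries a further cost, the *modularity dissipation*, equal to the mutual information lost between the active bits and the idle ones [2]. They removed it for two kinds of information ratchet: pattern extractors with predictive states and pattern generators with retrodictive states. They left general transformations as a challenge.

Their efficient ratchets are large modules. Each holds a model of the pattern and updates all of it in one controlled operation. Much of the appeal of modular design, however, lies in building everything from parts of a fixed small size. How small can the parts be before dissipation becomes unavoidable?

Later work clarified when a given module is efficient. Loomis and Crutchfield proved that it must preserve a sufficient statistic for the idle bits [3]. Garner approached efficient generation by adding delay buffers to the memory [4]. Wolpert and Kolchinsky analyzed the loss in circuits [5], and Condon *et al.* recently placed it within a complexity theory of heat [6].

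The standard efficient small modules remain those of reversible logic [7, 8]. Combined with the state-by-state constructions of Owen, Kolchinsky, and Wolpert [9], they can also handle stochastic maps. This route stops at three bits, since every permutation of two bits is affine over $\mathbb F_2$. It thus excludes the simplest ratchet with memory, which has two states and reads a binary tape.

We show that two bits are enough. Thermodynamic reversibility does not require logical reversibility [10], and a module can use thermal noise to hide a correlation before erasing the bit that carries it.

Section II fixes the model, and Sec. III gives a dissipationless AND made of three two-bit modules. Section IV extends it to every Markov channel, using two spare bits. Section V shows that one spare bit is not enough. Section VI determines the number of operations needed for dissipationless extraction, up to a constant factor, and the dissipation that remains with fewer. The longer proofs are in the appendices.

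Our ratchets differ from those of Ref. [2] in two ways. They make many passes over a finite block, and their local channel may change from step to step on a schedule independent of the data. Both are permitted by that paper's general framework of local operations. We make no claim about one-pass ratchets with a fixed channel.

## II. Large versus Small Modules

Consider an information reservoir of bits whose configurations all have the same energy. We measure work in units of $k_{\rm B}T\ln2$ and entropy production in units of $k_{\rm B}\ln 2$. Logarithms are base 2.

A *module* applies a Markov channel $Z\to Z'$ to some bits and leaves the rest, $S$, fixed. Under optimal quasistatic control, its work cost and modularity dissipation are [2]

$$W=H[Z]-H[Z'],\qquad \Sigma=I[Z;S]-I[Z';S]\ge0. \tag{1}$$

We adopt this accounting. As in Ref. [2], the control protocol may be tuned to the marginal of $Z$, and transient degrees of freedom inside a module are not counted as memory. Summing over a sequence of modules gives

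$$\Sigma_{\rm tot}=W_{\rm tot}-(H_{\rm initial}-H_{\rm final}), \tag{2}$$

where the entropies are those of the whole reservoir. A module is *dissipationless* if $\Sigma=0$. We use the following standard test [3].

**Recovery test.** *A module is dissipationless if some channel on the same bits restores the earlier joint distribution of the reservoir.*

Indeed, data processing then gives $I[Z;S]\ge I[Z';S]\ge I[Z;S]$. In particular, permutations are dissipationless.

A *circuit* is a finite sequence, fixed in advance, of modules on at most two bits each. It acts on $n$ data bits and some *spare bits*, which start and end at 0. It *realizes* a channel $M$ if every input $x$ yields the output distribution $M(\cdot|x)$.

A two-state ratchet passing over $n$ binary cells is such a circuit, with its own state as the only spare bit. Its $k$ passes comprise $kn$ modules. Conversely, it can apply a module to cells $i<j$ in two passes. It swaps its state with cell $i$, applies the module at cell $j$, and swaps back on the next pass. So it runs any circuit with one spare bit and $G$ modules in at most $2G$ passes, with the same dissipation.

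Both a spare bit and randomness are needed for anything beyond linear reversible logic.

**Proposition 1.** *Suppose a circuit realizes a bijection $f$. If it has no spare bit, then $f$ is affine. The same holds, with any number of spare bits, if its modules are deterministic and are dissipationless for an input distribution of full support.*

*Proof.* All 24 permutations of two bits are affine. With no spare bit, the modules are square stochastic matrices whose product is a permutation. Each then has a nonnegative inverse and so is a permutation.

In the second case, suppose a module merges two values of $Z$ that both occur. Since $\Sigma=I[Z;S|Z']=0$, they give the same conditional distribution of $S$. Two occurring configurations are therefore merged, which contradicts injectivity of $f$. So each module agrees with a permutation on the values that occur. ∎

## III. Masking: Nonlinear Logic from Two-Bit Modules

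The obvious way to compute $(1-c)x$ is to copy $x$ into a blank bit and erase the copy if $c=1$. For independent fair inputs this dissipates half a bit, because the erasing module cannot see the original of the copy it destroys. One extra module removes the loss.

**Lemma 1.** *Let $c,a,x$ be three bits of a reservoir, with $a=0$ whenever $c=1$. Apply these modules:*

1. *On $(c,a)$: if $c=1$, replace $a$ by a fair coin.*
2. *On $(x,a)$: replace $a$ by $a\oplus x$.*
3. *On $(c,a)$: if $c=1$, reset $a$ to $0$.*

*The net effect is the deterministic map*

$$a\mapsto a\oplus(1-c)x. \tag{3}$$

*Each module is dissipationless, for every distribution of the reservoir that satisfies the assumption.*

*Proof.* If $c=0$, only step 2 acts. If $c=1$, then $a$ starts and ends at 0. This gives Eq. (3).

Step 1 is undone by the channel of step 3, and step 2 is a permutation. After step 2, conditioned on $c=1$, the bit $a$ is still fair and independent of all other bits. So the channel of step 1 restores the joint distribution after step 3. The recovery test applies to all three. ∎

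Step 1 yields work $\Pr(c=1)$ and step 3 spends the same amount. The coin is a one-time pad, so the bit that gets erased carries no correlation. The literals $c$ and $x$ may be negated without extra modules, and repeating the sequence undoes Eq. (3).

The layout resembles quantum constructions of three-bit gates from two-qubit gates [11]. Conditional thermal expansion here plays the part of a controlled rotation.

## IV. Universal Ratchets

A *two-level operation* applies an arbitrary $2\times2$ stochastic matrix to two chosen strings in $\{0,1\}^n$ and fixes all others.

**Lemma 2.** *Every two-level operation is realized by a circuit with one spare bit and $O(n^2)$ modules. Each module is dissipationless for every input distribution.*

The circuit marks the two strings with a flag and acts conditionally on it. The difficulty is that the one spare bit must hold the flag and also provide the room that masking needs. Appendix A resolves this by keeping one of the four values of a pair of bits empty.

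This leads to our central result.

**Theorem 1.** *Let the reservoir consist of $n$ data bits and the stated spare bits.*

*(a) Every Markov channel on the data is realized with two spare bits and $O(n^24^n)$ modules.*

*(b) Every deterministic map, and every channel that replaces the data by an independent sample from a given distribution, is realized with one spare bit and $O(n^22^n)$ modules.*

*In both cases every module is dissipationless for every input distribution. Hence $W_{\rm tot}=H[\text{input}]-H[\text{output}]$.*

*Proof.* By Lemma 2 it suffices to factor each channel into two-level operations.

(b) For a deterministic map, merge each preimage class into one representative. Then apply a permutation, written as a product of transpositions. For a replacement channel, merge all strings into one and split off the required probabilities one string at a time. Either takes fewer than $2^{n+1}$ operations.

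(a) We use a second copy of the state space, in the spirit of Ref. [9]. Treat one spare bit as an extra data bit and list the strings as $y_1,y_2,\ldots$. For each $x$, and for $j=1,2,\ldots$ in turn, move $(x,0)$ to $(y_j,1)$ with probability

$$\frac{M(y_j|x)}{\sum_{i\ge j}M(y_i|x)},$$

leaving $(y_j,1)$ fixed and skipping zero numerators. These at most $4^n$ operations send $(x,0)$ to $(y,1)$ with probability $M(y|x)$. Finally flip the extra bit. ∎

Thus a two-state ratchet alone extracts the full free energy of any $n$-bit pattern, generates any such pattern at the Landauer cost, and computes any function in place. With one scratch cell it performs any channel.

The data may also be correlated with bits outside the circuit. The work in Eq. (1) depends only on the marginals of the active bits, so $W_{\rm tot}$ is unchanged. By Eq. (2), the circuit then dissipates exactly as much as a single $n$-bit module applying the same channel. Reusing the spare bits gives the following.

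**Corollary.** *Any finite sequence of modules of any sizes can be refined into two-bit modules, using two spare bits in all, with the same overall channel and the same total dissipation.*

This covers the finite-state predictive extractors and retrodictive generators of Ref. [2], once their states and symbols are written in binary. Their efficiency does not require joint control of the memory.

## V. Spare Bits

With global control, doubling the state space suffices for any channel [9]. One might therefore expect the second spare bit in Theorem 1(a) to be an artifact of the construction. Our second main result is that it is needed.

**Theorem 2.** *For all sufficiently large $n$, there is a Markov channel on $n$ bits that no circuit with one spare bit realizes exactly. This holds at any length and any dissipation, even if the spare bit need not be restored.*

The channel sends each input to a random neighbor in a sparse expanding graph without short cycles. Any realization must pass through a stage in which nearly all inputs and nearly all outputs each occupy a configuration of their own. With only $2^{n+1}$ configurations, there is then no room for nonlinear rearrangement. Probability can move only along translations, and a few translations already create a short cycle. Appendix B gives the proof.

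For two-bit modules, the space requirements are therefore as follows.

| Class of tasks | Spare bits necessary and sufficient for zero dissipation |
|---|---|
| Affine bijections | 0 |
| All deterministic maps ($n\ge3$) | 1 |
| All Markov channels (large $n$) | 2 |

## VI. Repeated Passes

The circuits above are long. We now show that this is unavoidable, even for pattern extraction.

An *extractor* for a distribution $p$ on $\{0,1\}^n$ is a circuit that turns it into the uniform distribution. By Eq. (2), it yields work $n-H(p)-\Sigma_{\rm tot}$. Randomizing each cell gives an extractor with $n$ modules, so any further length is needed only for efficiency.

Let $G_0(p)$ be the least number of modules in a dissipationless extractor, with unlimited spare bits. Let $r(p)$ be the dimension over $\mathbb Q$ of the span of $\{\log p(x):p(x)>0\}$.

**Theorem 3.** *For every $p$,*

$$\frac{r(p)-1}{7}\le G_0(p)\le7(2^n-1). \tag{4}$$

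*For Lebesgue-almost every $p$ we have $r(p)=2^n$, and so $G_0(p)=\Theta(2^n)$.*

The lower bound is arithmetic, so it also applies to patterns with few parameters. Take two coins with biases $\alpha$ and $\beta$, and select the first with probability $\theta$. Toss the selected coin repeatedly. Between tosses, repeat the selection independently with probability $\epsilon$. This *two-coin process* is a stationary hidden Markov process with two states.

**Proposition 2.** *If $\alpha,\beta,\theta,\epsilon\in(0,1)$ are algebraically independent, as almost all choices are, the distribution $p$ of $n$ consecutive symbols satisfies*

$$r(p)\ge\binom n{\lfloor n/2\rfloor}.$$

*Hence $G_0(p)=\Omega(2^n/\sqrt n)$.*

These bounds concern exactly zero dissipation. To describe what fewer operations achieve, let $D_n(k)$ be the worst case over $p$ of the infimal dissipation of a two-state ratchet that extracts $p$ in $k$ passes, without scratch cells.

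**Theorem 4.** *There is an absolute constant $C$ such that, for $n\ge2$ and $1\le k\le2^n$,*

$$\bigl|D_n(k)-(n-\log k)\bigr|\le2\log n+C. \tag{5}$$

*The lower bound holds for all circuits of $kn$ modules, with any number of spare bits.*

Up to the logarithmic error, each doubling of the number of passes saves $k_{\rm B}T\ln2$ on the worst pattern. Tradeoffs between work and circuit size have been studied for quantum erasure [12]. Equation (5) gives the worst-case law for stochastic modules with arbitrary real transition probabilities. Appendix C proves the three results of this section.

## VII. Conclusion

For scheduled quasistatic operations that may revisit bits, module size imposes no thermodynamic cost. Two-bit modules are the smallest that couple bits at all, and with two spare bits they reach the global Landauer bound for every channel. Neither number can be lowered.

What small modules do cost is time. A single global operation extracts any $n$-bit pattern reversibly, while two-bit modules need exponentially many steps for almost every pattern.

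Two questions remain open here. Theorem 2 and Proposition 2 rely on exactness, and we have not determined their approximate counterparts. We also do not know how much of Theorem 1 survives when each pass must apply the same channel at every cell.

## Appendix A: Two-Level Operations

We prove Lemma 2. For $n=1$ a single module suffices, so let $n\ge2$. Write $a$ for the spare bit.

### 1. Computing a flag

Restrict to the configurations with $(x_1,a)\in\{00,10,11\}$, and call this pair the *trit*. The following permutations of the restricted set are dissipationless for every distribution on it, and use at most three modules each.

- **(i)** Any permutation of the trit.
- **(ii)** For $j\ge2$, the map $x_j\mapsto x_j\oplus a$. It flips $x_j$ when the trit is $11$.
- **(iii)** For $j\ge2$, the map $a\mapsto a\oplus x_1x_j$. It exchanges the trit values $10$ and $11$ when $x_j=1$.

Item (iii) is Lemma 1 with $c=1-x_1$. Its assumption holds because the value $01$ is excluded.

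Consider the six values of (trit, $x_n$). Take $j=n$ and conjugate (ii) and (iii) by (i). This gives all transpositions $(u,0)\leftrightarrow(u,1)$ and $(u,1)\leftrightarrow(u',1)$. They connect the six values and so generate $S_6$.

Now fix $2\le j\le n-1$. Consider the elements $g\in S_6$ for which "apply $g$ if $x_j=1$" is a product of the moves on the trit, $x_j$, and $x_n$. They form a normal subgroup, since all of $S_6$ is available unconditionally. By (iii) this subgroup is nontrivial, so it contains $A_6$. The products have bounded length, as only twelve configurations are involved.

For several controls we use Barrington's commutator method [13]. If $g$ is controlled on one condition and $h$ on another, the commutator of the two operations applies $ghg^{-1}h^{-1}$ when both hold and acts trivially otherwise. Every 3-cycle in $S_6$ is the commutator of two 3-cycles that share one point. Splitting the controls in half repeatedly gives any 3-cycle controlled on $x_2=\cdots=x_{n-1}=1$. Each level multiplies the length by four, for a total of $O(n^2)$ modules.

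Exchanging the trit values $10$ and $11$ is a double transposition of the six values, hence a product of two 3-cycles. We thus obtain

$$a\mapsto a\oplus x_1x_2\cdots x_{n-1} \tag{A1}$$

on the restricted set, with $O(n^2)$ dissipationless modules.

### 2. Using the flag

With $O(n)$ NOT, controlled-NOT, and swap modules, send the two chosen strings to $1^{n-1}0$ and $1^{n-1}1$. Since $a=0$, the configuration lies in the restricted set. Apply Eq. (A1), so that $a=1$ exactly on the chosen strings.

Next use one module on $(a,x_n)$ that applies the required stochastic matrix to $x_n$ when $a=1$. Conditioned on $a=1$, all bits other than $x_n$ are constant. Redrawing $x_n$ from its earlier conditional distribution when $a=1$ therefore restores the joint distribution. By the recovery test, this module is dissipationless.

Finally, repeat Eq. (A1) to clear $a$, and undo the relabeling. ∎

## Appendix B: A Channel That Needs Two Spare Bits

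We prove Theorem 2. Let $N=2^n$.

### 1. The channel

For large $N$ there is a bipartite graph $\Gamma$ on $N$ inputs and $N$ outputs, with no isolated input, such that:

- **(G1)** It has no cycle of length at most 256.
- **(G2)** Any $N/16$ inputs and any $N/16$ outputs span more than $2^{12}N$ edges.

This follows from Erdős's deletion argument [14]. Include each edge independently with probability $2^{22}/N$. Two sets as in (G2) span $2^{14}N$ edges on average. By the Chernoff bound, they span at most $2^{13}N$ with probability at most $\exp(-2^{11}N)$, and there are at most $4^N$ pairs of sets.

The expected number of cycles of length at most 256 is bounded independently of $N$. So with high probability, deleting at most $N$ edges removes them all and preserves (G2). Then give each isolated input one edge, which creates no cycle.

Let $M(\cdot|x)$ be uniform on the neighbors of $x$. Suppose a circuit of $T$ modules on $\Omega=\mathbb F_2^{\,n+1}$ realizes $M$. We may regard each module as acting on exactly two bits. Below, a transition always means one of positive probability.

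### 2. Labels

For $\omega\in\Omega$, let $A_t(\omega)$ be the set of inputs that can reach $\omega$ at time $t$. Let $B_t(\omega)\neq\emptyset$ be the set of outputs that can be reached from $\omega$ at time $t$. By the Markov property, $A_t(\omega)\times B_t(\omega)\subseteq\Gamma$. Along a transition, $A$ can only grow and $B$ can only shrink.

Say that $\omega$ *holds input $x$* if $A=\{x\}$ and $|B|\ge2$. Say that it *holds output $y$* if $B=\{y\}$ and $|A|\ge2$. A configuration holds at most one such label. Since $\Gamma$ has no 4-cycle, $|A|$ and $|B|$ are never both at least 2.

It follows that a configuration holding $x$ at a positive time has a predecessor holding $x$. Also, every successor of a configuration holding $y$ holds $y$. So the set $I_t$ of held inputs decreases with $t$, and the set $O_t$ of held outputs increases. Moreover $O_0=I_T=\emptyset$.

Let $s$ be the last time with $|O_s|\le15N/16$. Let $t$ be the first time $t\ge s$ with $|I_t|\le15N/16$.

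Take an edge $(x,y)$ with $x\notin I_t$ and $y\notin O_s$, and a trajectory from $x$ to $y$. Then $A_s(\omega_s)=\{x\}$, since otherwise $\omega_s$ would hold $y$. Likewise $B_t(\omega_t)=\{y\}$. So the pair $(\omega_s,\omega_t)$ determines the edge, and (G2) gives

$$\#\{(\omega_s,\omega_t)\text{ joined by a trajectory}\}>2^{12}N. \tag{B1}$$

We will contradict this. If $t\le s+2$, there are at most $2N\cdot4^2$ such pairs. So assume $t>s+2$. Throughout the interval $J=[s+1,t-1]$, more than $15N/16$ inputs and more than $15N/16$ outputs are held.

### 3. Tokens

Consider a step $r\to r+1$ within $J$. For each label in $I_{r+1}\cup O_r$, choose a transition with both ends holding that label. This gives more than $15N/8$ transitions with distinct sources and distinct targets.

Each stays within one of the $N/2$ four-element sets obtained by fixing the idle bits. Since $15N/8>3N/2$, one of these sets contains four of the transitions. Hence the support of the module contains a permutation $\pi_r$ of its four values. Extended by the identity on the idle bits, $\pi_r$ is an affine bijection of $\Omega$.

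Place a token on every configuration at time $s+1$, name it by that configuration, and move it by the maps $\pi_r$. Tokens follow transitions. At each time, a token's position is an invertible affine function of its name.

Any other positive entry of the module has the form $z\to\pi_r(z'')$ with $z''\neq z$. In terms of names, it leads from token $\tau$ to token $\tau+v$, for a fixed $v\ne0$ and for all $N/2$ tokens whose active bits equal $z$. These $N/2$ pairs $\{\tau,\tau+v\}$ are disjoint. Let $V$ be the set of all vectors $v$ that arise in this way during $J$.

### 4. There are at most seven vectors

At time $s+1$, mark one token for each held label. Fewer than $N/8$ tokens are unmarked. The marked output tokens keep their labels throughout $J$.

At time $t-1$, more than $15N/16$ tokens hold inputs, so more than $13N/16$ marked input tokens do. By monotonicity of $A$ and $B$, these held their original labels throughout $J$. Call them and the marked output tokens *stable*. Stable tokens have distinct labels, and fewer than $N/4$ tokens are unstable.

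Each $v\in V$ thus gives more than $N/4$ transitions between distinct stable tokens. The source of such a transition cannot hold an output, since the target would hold the same one. So the source holds an input $x$, which belongs to the target's set $A$. The target therefore cannot hold a different input. It holds an output $y$, and $(x,y)\in\Gamma$.

Suppose $V$ contains eight vectors. They give more than $2N$ distinct edges on at most $2N$ stable tokens, and hence a cycle. The cycle lies in one coset of the span of the eight vectors, so it has length at most 256. Its labels form a cycle in $\Gamma$, contradicting (G1).

Thus $|V|\le7$, and during $J$ a trajectory can pass from a given token to at most $2^7$ tokens. Allowing four choices for each of the first and last steps, the count in Eq. (B1) is at most $2N\cdot4\cdot2^7\cdot4=2^{12}N$. This is the required contradiction. ∎

## Appendix C: Extractor Length

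### 1. The reversed circuit

We use the relation between dissipation and time reversal [15] in the following form. Fix an extractor for $p$. Let $M_t$ be its $t$th module, and let $P_t$ and $P'_t$ be the marginals of the active bits before and after it. Define

$$\widetilde M_t(z|z')=\frac{P_t(z)M_t(z'|z)}{P'_t(z')},$$

choosing any distribution when $P'_t(z')=0$. Run these modules in reverse order, starting from uniform data and blank spare bits. Let $q$ be the resulting distribution of the data.

Let $F$ and $R$ be the forward and reversed distributions of trajectories. On a forward trajectory with input $x$,

$$\log\frac FR=n+\log p(x)-\sum_t\bigl[\log P_t(z_t)-\log P'_t(z'_t)\bigr]. \tag{C1}$$

The mean of the right side is $n-H(p)+W_{\rm tot}=\Sigma_{\rm tot}$. By data processing,

$$\Sigma_{\rm tot}=D_{\rm KL}(F\|R)\ge D_{\rm KL}(p\|q). \tag{C2}$$

### 2. Proof of Theorem 3

If $\Sigma_{\rm tot}=0$, then $F=R$, so Eq. (C1) vanishes on every forward trajectory. For each $t$, the brackets are differences among at most eight real numbers and span at most seven dimensions over $\mathbb Q$. The constant $n$ adds at most one more. So an extractor with $G$ modules has $r(p)\le7G+1$.

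Consider a relation $\sum_xk_x\log p(x)=0$ with integers $k_x$ not all zero. It cannot hold on the whole open simplex, as one sees by letting a single $p(x)$ with $k_x\neq0$ tend to zero. By analyticity it holds only on a null set. There are countably many such relations, so $r(p)=2^n$ almost everywhere.

For the upper bound, traverse the prefixes $w$ of length $j<n$ depth first, as in unary iteration [16]. At each prefix:

1. Compute the flag $f_j=[x_1\cdots x_j=w]$ into a spare bit, from $f_{j-1}$ and $x_j$, using Lemma 1. The flag $f_0=1$ needs no storage.
2. If $j<n-1$, process $w0$ and $w1$.
3. If $f_j=1$, replace $x_{j+1}$ by a fair coin.
4. Clear $f_j$ by repeating step 1.

By induction, processing $w$ makes the remaining bits uniform on the event that the prefix is $w$, and changes nothing else. So before step 3, conditioned on $f_j=1$, the bit $x_{j+1}$ is independent of all other bits. Redrawing it from its earlier conditional distribution undoes step 3, and the recovery test applies. There are $2^n-1$ prefixes, and each uses at most seven modules. ∎

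### 3. Proof of Proposition 2

Write $\alpha(w)$ and $\beta(w)$ for the probabilities of a word $w$ under the two coins. Their ratio is a monomial,

$$m(w)=\frac{\alpha(w)}{\beta(w)}=u^{\#0(w)}v^{\#1(w)},\qquad u=\frac{1-\alpha}{1-\beta},\quad v=\frac\alpha\beta .$$

The numbers $u,v$ are algebraically independent, because $\alpha$ and $\beta$ are rational functions of them.

The word probability $p_x$ is a polynomial in the four parameters with integer coefficients. Keeping the terms with at most one reselection gives

$$p_x=\theta\alpha(x)+(1-\theta)\beta(x)+\epsilon\,\theta(1-\theta)\,\beta(x)\Phi_x+O(\epsilon^2),$$

$$\Phi_x=\sum_{t=1}^{n-1}\bigl[m(x_1\cdots x_t)+m(x_{t+1}\cdots x_n)-1-m(x)\bigr].$$

The pair $(m(x),\Phi_x)$ determines the number of ones in $x$. Through the degree-$t$ part of $\Phi_x$, it also determines the numbers of ones in the prefix and suffix of each length $t<n$, as an unordered pair.

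Let $\mathcal X$ be the set of words for which the $n$-step walk with increments

$$2x_1-1,\quad1-2x_n,\quad2x_2-1,\quad1-2x_{n-1},\quad\ldots$$

never goes negative. There are $\binom n{\lfloor n/2\rfloor}$ of them. In such a word, each prefix has at least as many ones as the suffix of the same length $t$. For $t\le n/2$ this is the walk condition after $2t$ steps, and the difference is the same for $t$ and $n-t$. Therefore $(m(x),\Phi_x)$ determines $x$ within $\mathcal X$.

Suppose $\prod_{x\in\mathcal X}p_x^{k_x}=1$ for integers $k_x$. By algebraic independence, this is an identity of rational functions. Keep $\alpha,\beta$ fixed and treat $\theta$ as a complex variable.

At $\epsilon=0$, the polynomial $p_x$ has the single root $\theta_x=1/(1-m(x))$, which is neither 0 nor 1. Take a disc with all these roots in its interior. By Rouché's theorem and the implicit function theorem, for small $\epsilon$ each $p_x$ has exactly one root in the disc. It is simple and equals

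$$\theta_x+\epsilon\,\theta_x^2(1-\theta_x)\Phi_x+O(\epsilon^2).$$

For small $\epsilon\ne0$ these roots are distinct as $x$ ranges over $\mathcal X$. The product has order $k_x$ at the root of $p_x$, so every $k_x$ is zero. Thus $r(p)\ge|\mathcal X|$. ∎

### 4. Proof of Theorem 4

*Upper bound.* Take the $m$ most probable strings. Merge them and split their total probability equally, using fewer than $2m$ two-level operations. By Lemma 2 this takes at most $C_1n^2m$ passes, for a constant $C_1$, and dissipates nothing.

Every string now has probability at most $1/m$, so the entropy is at least $\log m$. In one more pass, randomize each cell. These steps cost nonpositive work, so by Eq. (2) they dissipate at most $n-\log m$. Choose $m=\max\{1,\lfloor(k-1)/(C_1n^2)\rfloor\}$, noting that $m=1$ needs only the last pass. This gives $D_n(k)\le n-\log k+2\log n+O(1)$.

*Lower bound.* We apply a Shannon-type counting argument to the reversed circuits. Let $G=kn$ and $K=8G$. Replace each entry $\mu$ of each $\widetilde M_t$ by $\lceil(K-4)\mu\rceil/K$. Each conditional distribution now has total at most one, and we add the deficit to any of its entries.

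Every entry is at least $1-1/(2G)$ times its old value. The rounded circuit therefore generates a distribution $\hat q\ge q/2$.

A circuit of $G$ modules touches at most $2G$ spare bits. So $\hat q$ belongs to a family $\mathcal Q$, independent of $p$, with

$$|\mathcal Q|\le\bigl[(n+2G)^2(8G+1)^{16}\bigr]^G.$$

Put $m=\lfloor\log|\mathcal Q|\rfloor+1$. Since $k\le2^n$, we have $m=O(kn^2)$.

Draw $x^{(1)},\ldots,x^{(m)}$ independently and uniformly. For a fixed $\hat q$, the product $\prod_i2^n\hat q(x^{(i)})$ has mean one. It reaches $2^m$ with probability at most $2^{-m}$. By the union bound, some sample keeps it below $2^m$ for every $\hat q\in\mathcal Q$.

Let $p$ be the empirical distribution of that sample, so that $H(p)\le\log m$. By Eq. (C2), every extractor for $p$ with $G$ modules has

$$\Sigma_{\rm tot}\ge-H(p)-\frac1m\sum_i\log q(x^{(i)})\ge n-\log m-2 .$$

This is at least $n-\log k-2\log n-O(1)$. ∎
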